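\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm,algpseudocode}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\epsg}{\varepsilon_g}
\newcommand{\epsH}{\varepsilon_H}
\newcommand{\epsc}{\varepsilon_c}
\newcommand{\op}{\mathrm{op}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\intr}{int}
\allowdisplaybreaks[1]

\title{Optimal Newton Methods for Nonconvex Optimization\\ in Arbitrary Norms and over Convex Sets}
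\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
He and Zhang recently showed that, for unconstrained nonconvex problems in the Euclidean norm, gradients and Hessians suffice to reach the evaluation complexity of third-order tensor methods up to a logarithmic factor. We extend their theorem to every norm and to convex constraints, and we determine what the constraints cost. When the third derivative is Lipschitz continuous, a Newton method with an unsquared proximal term finds an approximate second-order stationary point in $\cO(\max\{\epsg^{-4/3},\epsH^{-2},\nu\epsc^{-1}\})$ second-order oracle evaluations, plus additive terms of lower order. Here $\nu$ is the parameter of a self-concordant barrier and $\epsc$ is the complementarity tolerance. The constants depend on neither the norm nor the dimension, and no Lipschitz constant of the Hessian is needed. We prove that each of the three terms is necessary for deterministic methods, in every norm of sufficiently high dimension. For functions with Lipschitz second and third derivatives, the deterministic second-order complexity of finding an $\varepsilon$-stationary point is $\Theta(\min\{\varepsilon^{-3/2},\,\varepsilon^{-4/3}+\nu\varepsilon^{-1}\})$. Thus Hessians attain the third-order rate exactly when $\nu=\cO(\varepsilon^{-1/3})$.
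\end{abstract}

\noindent{\bf Keywords:} nonconvex optimization; Newton method; non-Euclidean norm; self-concordant barrier; oracle complexity.

\medskip
\noindent{\bf MSC Classification (2020):} 90C26, 90C51, 49M15, 90C60.

\section{Introduction}

Higher derivatives reduce the number of evaluations needed to find a stationary point of a nonconvex function. For a gradient tolerance $\epsg$ and a curvature tolerance $\epsH$, cubic regularization needs $\cO(\max\{\epsg^{-3/2},\epsH^{-3}\})$ evaluations when the Hessian is Lipschitz continuous \citep{NP06}. Third-order tensor methods need $\cO(\max\{\epsg^{-4/3},\epsH^{-2}\})$ when the third derivative is Lipschitz continuous \citep{BGMST17,CGT20a}. Their exponent $4/3$ does not depend on the geometry of the problem: it holds in non-smooth norms \citep{GT21} and under convex constraints \citep{CGT20b}. The drawback is that the third derivative must be evaluated.

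Several authors have asked whether Hessians can do the same work. For convex functions, \citet{Nes21} showed that they can, and \citet{Dorn26} found the exact order of the number of Hessian queries. For nonconvex functions in dimension $d$, \citet{DG25} obtained $\cO(d^{1/3}\epsg^{-4/3}+d)$ evaluations by reusing finite-difference tensors; see \citet{Kab26} for oracles of still lower order. The dependence on $d$ was removed by \citet[Theorem~4.7]{HZ26}, the work closest to ours. For unconstrained problems in the Euclidean norm, with Lipschitz second and third derivatives, their accelerated proximal point Newton method uses $\widetilde\cO(\max\{\epsg^{-4/3},\epsH^{-2}\})$ second-order oracle evaluations.

Both restrictions matter in their proof. First, the squared norm must have a constant Hessian, so that the proximal term convexifies the subproblem. Norm equivalence is a costly substitute: under smoothness in $\ell_\infty$, reaching $\|\nabla f(x)\|_1\le\epsg$ through the Euclidean result loses a factor $d^{2/3}$. Second, the cubic term is controlled by reflecting trial points through the iterate, and reflected points may be infeasible. Under constraints, the exponent $3/2$ is known for cubic regularization \citep{CGT12} and for barrier methods \citep{HLY19,OW21,HL23,DS24}. It is not evident that more smoothness helps there. Indeed, \citet{HMT26} proved that constraints can prevent deterministic first-order methods from gaining anything from it.

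In this paper, we remove both restrictions. For any norm, and any feasible set with a $\nu$-self-concordant barrier, we give a second-order method whose complexity has the leading term
\[
\cO\big((f(x^0)-f_{\inf})\max\{L_T^{1/3}\epsg^{-4/3},\ L_T\epsH^{-2},\ \nu\epsc^{-1}\}\big),
\]
where $L_T$ is the Lipschitz constant of the third derivative and $\epsc$ is the complementarity tolerance (Theorem~\ref{thm:main}). In the setting of He and Zhang, the theorem dispenses with the Lipschitz Hessian and replaces their logarithmic factor by an additive double logarithm. Without constraints, the whole bound is optimal for deterministic methods in every norm of high dimension (Theorem~\ref{thm:lower-free}). Our main lower bound shows that the term $\nu\epsc^{-1}$ is necessary as well (Theorem~\ref{thm:lower-nu}). Consequently, for $\epsg=\epsc=\varepsilon$, the complexity of first-order stationarity stays at $\varepsilon^{-4/3}$ up to $\nu\approx\varepsilon^{-1/3}$, then grows linearly in $\nu$, and meets the cubic regularization rate at $\nu\approx\varepsilon^{-1/2}$ (Corollary~\ref{cor:tight}). We are not aware of an earlier dimension-free second-order bound of order $\varepsilon^{-4/3}$ in general norms, or of an earlier oracle lower bound of order $\nu/\varepsilon$ for this class.

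Several ingredients are borrowed. The three-point comparison that isolates a mixed third derivative is due to \citet{HZ26}, and the principle that a failure of fast convergence should yield descent appears in \citet{CDHS17}. The unsquared proximal term is that of \citet{Eke74}. Our acceptance rule is a variant of the watchdog technique \citep{CPLP82}. The use of a barrier potential to bound the work for nonconvex problems goes back at least to \citet{Ye98}. The lower bounds use the chain and resisting-oracle technique of \citet{CDHS20}.

\section{Preliminaries}\label{sec:prelim}

We consider
\[
\min_{x\in\cX} f(x),
\]
where $\cX\subseteq\bR^d$ is closed and convex with nonempty interior, and $f_{\inf}\coloneqq\inf_{\cX}f>-\infty$. The symbol $\|\cdot\|$ stands for an arbitrary norm, $\|\cdot\|_*$ for its dual, and $\|\cdot\|_{\op}$ for the induced norm of a multilinear form. We abbreviate $H[h,h]$ to $H[h]^2$ and $T[h,h,h]$ to $T[h]^3$. One evaluation of the second-order oracle gives $f$, $\nabla f$ and $\nabla^2f$ at a point, and only these evaluations are counted. The symbol $\log$ has base two. Unless stated otherwise, $c$, $C$ and the constants in $\cO(\cdot)$ are positive and absolute.

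\begin{assumption}\label{ass:third}
The function $f$ is three times continuously differentiable, and $\|\nabla^3f(x)-\nabla^3f(y)\|_{\op}\le L_T\|x-y\|$ for all $x,y\in\cX$, where $L_T>0$.
\end{assumption}

\begin{assumption}\label{ass:barrier}
A $\nu$-self-concordant barrier $B$ for $\cX$ is known. That is, $B$ is convex and $C^3$ on $\intr\cX$, tends to $+\infty$ at the boundary, and satisfies $|\nabla^3B(x)[h]^3|\le2\|h\|_x^3$ and $|\inner{\nabla B(x)}{h}|\le\sqrt\nu\|h\|_x$, where $\|h\|_x^2\coloneqq\nabla^2B(x)[h]^2$.
\end{assumption}

Every such set has a barrier with $\nu=\cO(d)$ \citep{NN94}. For an intersection of $m$ half-spaces or ellipsoids one can take $\nu=m$ in any dimension. We assume $\nu\ge1$, except that for $\cX=\bR^d$ we may take $B=0$ and $\nu=0$ and omit all terms containing $\nu$. The initial point $x^0$ is interior, and $R_0>0$ is the radius of a $\|\cdot\|$-ball around $x^0$ contained in $\cX$.

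We call $x\in\intr\cX$ an \emph{$(\epsg,\epsH,\epsc)$-stationary point} if
\begin{align}
\inner{\nabla f(x)}{z-x}&\ge-\epsg\|z-x\|-\epsc&&\text{for all }z\in\cX,\label{eq:FO}\\
\nabla^2f(x)[h]^2&>-\epsH\|h\|^2-\tfrac{\epsc}{\nu}\|h\|_x^2&&\text{for all }h\ne0.\label{eq:SO}
\end{align}
For $\cX=\bR^d$, condition \eqref{eq:FO} says $\|\nabla f(x)\|_*\le\epsg$. If the norm is also Euclidean, \eqref{eq:SO} says $\lambda_{\min}(\nabla^2f(x))>-\epsH$, and we recover the definition in \citet{HZ26}. For general $\cX$ and $\epsg=\epsc=\varepsilon$, condition \eqref{eq:FO} is equivalent, up to a factor two in $\varepsilon$, to the criterion $\max\{\inner{\nabla f(x)}{x-z}:z\in\cX,\ \|z-x\|\le1\}\le\varepsilon$ of \citet{CGT12}. For the logarithmic barrier of a polyhedron, $\frac{\epsc}{\nu}\|h\|_x^2\le\epsc$ whenever $x\pm h\in\cX$.

The next lemma collects standard facts; see \citet[Chapter~2]{NN94} or \citet[Chapter~5]{Nes18}.

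\begin{lemma}\label{lem:sc}
Under Assumption~\ref{ass:barrier}, the following hold for $x\in\intr\cX$.
\begin{itemize}
\item[(a)] $|\nabla^3B(x)[h_1,h_2,h_3]|\le2\|h_1\|_x\|h_2\|_x\|h_3\|_x$.
\item[(b)] If $\rho=\|y-x\|_x<1$, then $y\in\intr\cX$ and $(1-\rho)\|h\|_x\le\|h\|_y\le\|h\|_x/(1-\rho)$.
\item[(c)] $\inner{\nabla B(y)-\nabla B(x)}{y-x}\ge\|y-x\|_x^2/(1+\|y-x\|_x)$ for $y\in\intr\cX$.
\item[(d)] $\inner{\nabla B(x)}{z-x}\le\nu$ for $z\in\cX$.
\end{itemize}
\end{lemma}

We need two consequences, which are proved in Appendix~\ref{app:barrier}.

\begin{lemma}\label{lem:barrier}
Under Assumption~\ref{ass:barrier}, for all $y\in\intr\cX$ and $z\in\cX$,
\begin{align}
\inner{\nabla B(y)}{z-y}+\|z-y\|_y&\le4\nu,\label{eq:gap}\\
B(x^0)-B(y)&\le\nu\ln(1+\|y-x^0\|/R_0).\label{eq:growth}
\end{align}
\end{lemma}

Finally, let $P(h)=\inner gh+\frac12H[h]^2+\frac16T[h]^3$ with $H$ and $T$ symmetric. Direct expansion gives
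\begin{align}
P(v)+P(-v)&=H[v]^2,\label{eq:id1}\\
2P(v/2)+P(-v)&=\tfrac34H[v]^2-\tfrac18T[v]^3,\label{eq:id2}\\
P(v+u)+P(v-u)+2P(-v)&=2H[v]^2+H[u]^2+T[u,u,v].\label{eq:id3}
\end{align}
The last identity underlies the curvature step of \citet{HZ26}. None of the three involves a norm.

\paragraph{Organization.} Section~\ref{sec:method} presents the method and its analysis. Section~\ref{sec:lower} proves the lower bounds, first without constraints and then with them. Section~\ref{sec:end} lists what remains open.

\section{A Proximal Newton Method in Arbitrary Norms}\label{sec:method}

Throughout this section, Assumptions~\ref{ass:third} and~\ref{ass:barrier} are in force. We make no attempt to convexify the subproblem. The inner loop takes Newton steps within radii that shrink doubly exponentially, and it evaluates the objective at a few points in the plane spanned by the last two steps. If a step is too long for its radius, one of these points gives enough descent to pay for the entire inner loop.

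\subsection{Algorithm design}

Let $\gamma\ge1$ be the approximation factor allowed when computing negative curvature in \eqref{eq:w} below. In the oracle model one can always take $\gamma=1$. Let $r>0$ be the largest number for which $\delta\coloneqq4L_Tr^4$ satisfies
\begin{equation}\label{eq:param}
2\delta/r\le\epsg,\qquad 11\gamma\delta/r^2\le\epsH,\qquad 2600\gamma\nu\delta\le\epsc .
\end{equation}
We define a potential, and a local norm at the outer iterate $x^k$, by
\[
\Phi\coloneqq f/\delta+16B,\qquad |h|_k^2\coloneqq\|h\|^2/r^2+144\|h\|_{x^k}^2 .
\]
The dual of $|\cdot|_k$ is $|\cdot|_k^*$. For the inner iterates $x^{k,t}$, with $x^{k,0}=x^k$, write $g_t=\nabla\Phi(x^{k,t})$ and $H_t=\nabla^2\Phi(x^{k,t})$. The radii and proximal weights are $\sigma_t\coloneqq2^{-2^t-t-5}$ and $a_t\coloneqq1-2^{-t-1}$. Thus
\begin{equation}\label{eq:sigma}
\textstyle\sigma_0=\frac1{64},\qquad\sigma_t\le\frac{4^{-t}}{64},\qquad\sum_{t\ge0}\sigma_t\le\frac1{48},\qquad\sigma_t=2^{t+3}\sigma_{t-1}^2\quad(t\ge1).
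\end{equation}

The Newton step approximately minimizes $M_t(s)\coloneqq\inner{g_t}s+\frac12H_t[s]^2+a_t|s|_k$. We accept any $s_t$ with
\begin{equation}\label{eq:step}
|s_t|_k\le\sigma_t,\qquad M_t(s_t)\le0,\qquad |g_t+H_ts_t|_k^*\le a_t+2^{-t-3}\ \text{ if }|s_t|_k<\sigma_t.
\end{equation}
A global minimizer of $M_t$ on the ball satisfies \eqref{eq:step}, but it is not required (Remark~\ref{rem:compute}). We normalize the step by
\begin{equation}\label{eq:v}
v_t\coloneqq s_t\big/\sqrt{\max\{\sigma_t^2,H_t[s_t]^2\}},\qquad\text{so that}\qquad|v_t|_k\le1,\quad H_t[v_t]^2\le1,
\end{equation}
and we put $u_0=0$ and $u_t=v_{t-1}$.

Negative curvature is sought in an extrapolated Hessian. Let $A_0=H_0$ and $A_t=H_t+(H_t-H_{t-1})/\sigma_{t-1}$ for $t\ge1$, and choose $w_t$ with
\begin{equation}\label{eq:w}
|w_t|_k\le1,\qquad A_t[w_t]^2\le\gamma^{-1}\min_{|h|_k\le1}A_t[h]^2 .
\end{equation}
The trial displacements are
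\[
\mathcal S_t\coloneqq\{\sigma_tv_t/2,\ \ v_t/2,\ \ \pm v_t,\ \ v_t\pm u_t,\ \ -u_t,\ \ u_t\pm w_t\}.
\]
The best trial point $\tilde x$ is accepted only if its decrease is proportional to the work already spent:
\begin{equation}\label{eq:accept}
\Phi(\tilde x)\le\Phi(x^k)-2^{-16}(t+1).
\end{equation}
Algorithm~\ref{alg:main} gives the full method. Each inner iteration uses at most ten evaluations, nine of which need only the function value.

\begin{algorithm}[ht]
\caption{Proximal Newton Method in an Arbitrary Norm}\label{alg:main}
\begin{algorithmic}[1]
\Require $x^0\in\intr\cX$, barrier $B$, and $r,\delta$ from \eqref{eq:param}.
\For{$k=0,1,2,\ldots$}
 \State Set $x^{k,0}=x^k$ and $u_0=0$.
 \For{$t=0,1,2,\ldots$}
  \State Compute $s_t$, $v_t$, $w_t$ by \eqref{eq:step}, \eqref{eq:v}, \eqref{eq:w}.
  \State Let $\tilde x$ minimize $\Phi$ over $x^{k,t}+\mathcal S_t$.
  \If{\eqref{eq:accept} holds}
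   \State Set $x^{k+1}=\tilde x$; \textbf{break}.
  \ElsIf{$x^{k,t}$ satisfies \eqref{eq:FO}}
   \State \Return $x^{k,t}$.
  \EndIf
  \State Set $x^{k,t+1}=x^{k,t}+s_t$ and $u_{t+1}=v_t$.
 \EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Convergence analysis}

Fix $k$, and put $T\coloneqq\nabla^3\Phi(x^k)$ and $\mathcal B_k\coloneqq\{y:|y-x^k|_k\le3\}$. By \eqref{eq:sigma}, all inner iterates and trial points lie in $\mathcal B_k$. On this ball $\Phi$ is close to a cubic polynomial, although $T$ itself may be arbitrarily large.

\begin{lemma}\label{lem:taylor}
We have $\mathcal B_k\subset\intr\cX$. For $y\in\mathcal B_k$ and all $h$,
\begin{equation}\label{eq:normcmp}
|h|_k^2\le\|h\|^2/r^2+256\|h\|_y^2 .
\end{equation}
If also $y+h\in\mathcal B_k$, then for all $w$,
\begin{align}
\big|\Phi(y+h)-\Phi(y)-\inner{\nabla\Phi(y)}h-\tfrac12\nabla^2\Phi(y)[h]^2-\tfrac16T[h]^3\big|&\le\tfrac16|h|_k^3,\label{eq:T0}\\
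\big|\nabla\Phi(y+h)-\nabla\Phi(y)-\nabla^2\Phi(y)h-\tfrac12T[h,h,\cdot]\big|_k^*&\le\tfrac12|h|_k^2,\label{eq:T1}\\
\big|(\nabla^2\Phi(y+h)-\nabla^2\Phi(y))[w]^2-T[h,w,w]\big|&\le|h|_k|w|_k^2.\label{eq:T2}
\end{align}
\end{lemma}
\begin{proof}
For $y\in\mathcal B_k$ we have $\|y-x^k\|\le3r$ and $\|y-x^k\|_{x^k}\le\frac14$. Lemma~\ref{lem:sc}(b) gives $y\in\intr\cX$, inequality \eqref{eq:normcmp}, and $\|h\|_y\le|h|_k/9$. If $|h_i|_k\le1$ for $i=1,2,3$, then Assumption~\ref{ass:third} and Lemma~\ref{lem:sc}(a) yield
\[
|(\nabla^3\Phi(y)-T)[h_1,h_2,h_3]|\le\frac{3L_Tr^4}{\delta}+2\cdot\frac{16\cdot2}{9^3}\le1 .
\]
Taylor's formula with integral remainder now gives \eqref{eq:T0}--\eqref{eq:T2}.
\end{proof}

When the acceptance test fails, we obtain bounds on the few values of $T$ that the analysis uses.

\begin{lemma}[Rejected trial points]\label{lem:reject}
Suppose that $\Phi(x^{k,t})\le\Phi(x^k)+\frac1{48}$, that $H_t[u_t]^2\le2$, and that \eqref{eq:accept} fails at iteration $t$. With $p=2^t$ and $(u,v,w)=(u_t,v_t,w_t)$, we have
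\begin{equation}\label{eq:reject}
\begin{aligned}
H_t[v]^2&\ge-2p,& T[v]^3+1&\le21p,\\
T[u,u,v]&\ge-2p-7,\qquad& H_t[w]^2+T[u,w,w]&\ge-2p-7 .
\end{aligned}
\end{equation}
\end{lemma}
\begin{proof}
For $h\in\mathcal S_t$ we have $\Phi(x^{k,t}+h)-\Phi(x^{k,t})\ge-\frac1{48}-2^{-16}(t+1)\ge-\frac p2$. By \eqref{eq:T0}, the polynomial $P(h)=\inner{g_t}h+\frac12H_t[h]^2+\frac16T[h]^3$ therefore satisfies $P(h)\ge-\frac p2-\frac16|h|_k^3$ on $\mathcal S_t$. Inserting this into \eqref{eq:id1}--\eqref{eq:id3} gives
\begin{align*}
H_t[v]^2&\ge-p-\tfrac13,&2H_t[v]^2+H_t[u]^2+T[u,u,v]&\ge-2p-3,\\
\tfrac34H_t[v]^2-\tfrac18T[v]^3&\ge-\tfrac{3p}2-\tfrac5{24},&2H_t[u]^2+H_t[w]^2+T[u,w,w]&\ge-2p-3.
\end{align*}
The claims follow from $H_t[v]^2\le1$, $H_t[u]^2\le2$ and $p\ge1$.
\end{proof}

\begin{lemma}[Contraction]\label{lem:contract}
If \eqref{eq:accept} fails at iterations $0,\ldots,t$, then \eqref{eq:reject} holds at iteration $t$, and
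\begin{gather}
s_t=\sigma_tv_t,\qquad|g_t+H_ts_t|_k^*\le a_{t+1}-2^{-t-3},\label{eq:small}\\
H_{t+1}[v_t]^2\le2,\qquad\Phi(x^{k,t+1})\le\Phi(x^{k,t})+\sigma_t,\label{eq:invariant}
\end{gather}
where $x^{k,t+1}=x^{k,t}+s_t$.
\end{lemma}
\begin{proof}
We use induction on $t$ and the notation of Lemma~\ref{lem:reject}. The hypotheses of that lemma are immediate for $t=0$. For $t\ge1$ they follow from \eqref{eq:sigma} and from \eqref{eq:invariant} at earlier iterations. Hence \eqref{eq:reject} holds.

By \eqref{eq:v}, $\sigma_tv=\theta s_t$ with $0<\theta\le1$, and $\theta<1$ is possible only if $H_t[s_t]^2>0$. Thus $M_t(\sigma_tv)\le\theta M_t(s_t)\le0$, that is,
\begin{equation}\label{eq:model}
\inner{g_t}v+\tfrac{\sigma_t}2H_t[v]^2+a_t|v|_k\le0 .
\end{equation}
We claim that
\begin{equation}\label{eq:key}
H_t[v]^2+32p|v|_k\le\tfrac34 .
\end{equation}
For $t=0$, consider the rejected trial point $x^k+\sigma_0v/2$. Since $2^{-16}=\sigma_0^2/16$ and $a_0=\frac12$, inequalities \eqref{eq:T0}, \eqref{eq:model} and \eqref{eq:reject} give
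\[
-\frac{\sigma_0^2}{16}\le\frac{\sigma_0}2\inner{g_0}v+\frac{\sigma_0^2}8H_0[v]^2+\frac{\sigma_0^3}{48}(T[v]^3+1)\le-\frac{\sigma_0^2}8H_0[v]^2-\frac{\sigma_0}4|v|_k+\frac{21\sigma_0^3}{48}.
\]
Hence $H_0[v]^2+128|v|_k\le\frac12+\frac7{128}$, which implies \eqref{eq:key}. For $t\ge1$, the induction hypothesis \eqref{eq:small} and \eqref{eq:T1} give, for every $h$,
\begin{equation}\label{eq:newgrad}
\big|\inner{g_t}h-\tfrac12\sigma_{t-1}^2T[u,u,h]\big|\le\big(a_t-2^{-t-2}+\tfrac12\sigma_{t-1}^2\big)|h|_k .
\end{equation}
Take $h=v$ and combine this with \eqref{eq:model}, \eqref{eq:reject} and $\sigma_t=8p\sigma_{t-1}^2$. We get
\[
\frac{\sigma_t}2H_t[v]^2+2^{-t-2}|v|_k\le\frac{\sigma_{t-1}^2}2\big(1-T[u,u,v]\big)\le\frac{\sigma_t}2\cdot\frac{2p+8}{8p}.
\]
Since $p\ge2$ and $2^{-t-1}/\sigma_t\ge32p$, this proves \eqref{eq:key}.

By \eqref{eq:key}, $H_t[v]^2<1$, so \eqref{eq:v} gives $s_t=\sigma_tv$. Moreover $32p|v|_k\le\frac34+2p$, so $|s_t|_k<\sigma_t$. The residual condition in \eqref{eq:step} therefore applies, and \eqref{eq:small} follows from $a_t+2^{-t-3}=a_{t+1}-2^{-t-3}$. Finally, \eqref{eq:T2}, \eqref{eq:T0} and $M_t(s_t)\le0$ yield
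\[
H_{t+1}[v]^2\le1+21p\sigma_t\le2,\qquad\Phi(x^{k,t+1})-\Phi(x^{k,t})\le\tfrac{21}6p\sigma_t^3\le\sigma_t.\qedhere
\]
\end{proof}

\begin{lemma}[Curvature]\label{lem:curv}
If \eqref{eq:accept} fails at iterations $0,\ldots,t$, then $x^{k,t}$ satisfies \eqref{eq:SO}.
\end{lemma}
\begin{proof}
By \eqref{eq:reject}, $A_0[w_0]^2\ge-9$. For $1\le j\le t$ we have $s_{j-1}=\sigma_{j-1}u_j$, so \eqref{eq:T2} and \eqref{eq:reject} give
\[
A_j[w_j]^2\ge H_j[w_j]^2+T[u_j,w_j,w_j]-1\ge-2^{j+1}-8\ge-6\cdot2^j .
\]
By \eqref{eq:w}, it follows that $H_0[h]^2\ge-9\gamma|h|_k^2$ and $A_j[h]^2\ge-6\gamma2^j|h|_k^2$ for all $h$. Now $(1+\sigma_{j-1})H_j=H_{j-1}+\sigma_{j-1}A_j$ and $\sum_{j\ge1}2^j\sigma_{j-1}\le\frac1{16}$. Hence $H_t[h]^2\ge-10\gamma|h|_k^2$. With $y=x^{k,t}$, inequality \eqref{eq:normcmp} gives
\[
\nabla^2f(y)[h]^2=\delta\big(H_t[h]^2-16\|h\|_y^2\big)\ge-\frac{10\gamma\delta}{r^2}\|h\|^2-(2560\gamma+16)\delta\|h\|_y^2 .
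\]
Together with \eqref{eq:param}, this proves \eqref{eq:SO}.
\end{proof}

\begin{lemma}[Termination of the inner loop]\label{lem:stop}
If iteration $t\ge1$ is reached and $2^{2^t}\ge r^2\|\nabla^3f(x^k)\|_{\op}/\epsg$, then $x^{k,t}$ satisfies \eqref{eq:FO}. In particular, the inner loop ends at this iteration.
\end{lemma}
\begin{proof}
Put $y=x^{k,t}$. Lemma~\ref{lem:contract} applies at iteration $t-1$, so \eqref{eq:newgrad} holds. By Lemma~\ref{lem:sc}(a),
\[
|T[u_t,u_t,h]|\le r^2\|\nabla^3f(x^k)\|_{\op}\|h\|/\delta+|h|_k .
\]
Since $\sigma_{t-1}^2\le\min\{2^{-2^t},2^{-t-2}\}$, inequalities \eqref{eq:newgrad}, \eqref{eq:normcmp} and \eqref{eq:param} give
\[
\delta|\inner{g_t}h|\le\delta|h|_k+\tfrac{\epsg}2\|h\|\le\epsg\|h\|+16\delta\|h\|_y .
\]
Take $h=z-y$ with $z\in\cX$. By \eqref{eq:gap},
\[
\inner{\nabla f(y)}{z-y}=\delta\inner{g_t}{z-y}-16\delta\inner{\nabla B(y)}{z-y}\ge-\epsg\|z-y\|-64\nu\delta ,
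\]
and $64\nu\delta\le\epsc$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $\|\cdot\|$ be any norm, and let Assumptions~\ref{ass:third} and~\ref{ass:barrier} hold. Put $\Lambda=r^2\|\nabla^3f(x^0)\|_{\op}/\epsg$. Algorithm~\ref{alg:main} queries only points of $\intr\cX$ and returns an $(\epsg,\epsH,\epsc)$-stationary point after
\[
\cO\bigg((f(x^0)-f_{\inf})\max\Big\{\frac{L_T^{1/3}}{\epsg^{4/3}},\frac{\gamma^2L_T}{\epsH^2},\frac{\gamma\nu}{\epsc}\Big\}+\nu\log\Big(1+\frac{\nu r}{R_0}\Big)+\log\log(4+\Lambda)\bigg)
\]
second-order oracle evaluations. The middle term can be deleted if $x^0$ minimizes $B$.
\end{theorem}
\begin{proof}
Suppose that $K$ outer updates have been accepted, using $N\ge K$ inner iterations in total. Then $\|x^K-x^0\|\le3rK$. Summing \eqref{eq:accept} and applying \eqref{eq:growth}, we get
\[
N\le2^{16}\big(\Phi(x^0)-\Phi(x^K)\big)\le2^{16}\,\frac{f(x^0)-f_{\inf}}\delta+b\ln(1+\alpha N),\qquad b=2^{20}\nu,\quad\alpha=\frac{3r}{R_0}.
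\]
The last term is not needed if $x^0$ minimizes $B$. Otherwise, $1+\alpha N\le(1+2\alpha b)(1+\frac N{2b})$ shows that it is at most $b\ln(1+2\alpha b)+N/2$. Therefore
\[
N=\cO\big((f(x^0)-f_{\inf})/\delta+\nu\log(1+\nu r/R_0)\big).
\]
One of the inequalities in \eqref{eq:param} is an equality, so $1/\delta$ is at most a constant times the maximum in the statement.

Thus only finitely many updates are accepted. Each inner loop is finite by Lemma~\ref{lem:stop}, so the algorithm returns a point. This point satisfies \eqref{eq:FO} by the stopping test and \eqref{eq:SO} by Lemma~\ref{lem:curv}.

It remains to count the last inner loop, which starts at some $x^K$. Since $L_Tr^3\le\epsg/8$, Assumption~\ref{ass:third} gives $r^2\|\nabla^3f(x^K)\|_{\op}/\epsg\le\Lambda+K$. By Lemma~\ref{lem:stop}, this loop has at most $1+\lceil\log\log(4+\Lambda+K)\rceil=\cO(N+\log\log(4+\Lambda))$ iterations.
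\end{proof}

\begin{remark}[The Euclidean unconstrained case]
Take $\gamma=1$ and $\nu=0$, and suppose that the Hessian is $L_H$-Lipschitz. The bound of \citet{HZ26} is our leading term multiplied by a factor of order $\log(2+\Lambda')$, where $\Lambda'=L_H\mu/(L_T\epsg)$ and $\mu=\min\{(L_T\epsg^2)^{1/3},\epsH/2\}$. Since $r^2\le\mu/L_T$, we have $\Lambda\le\Lambda'$. Theorem~\ref{thm:main} therefore implies their complexity bound.
\end{remark}

\begin{remark}[Computing the steps]\label{rem:compute}
Condition \eqref{eq:step} needs only linear minimization over the unit ball of $|\cdot|_k$. Start from $s=0$. While the residual is too large, take a steepest descent step for the quadratic part of $M_t$, of length $2^{-t-2}/\kappa$, where $\kappa>0$ bounds $|H_t[h]^2|$ on the unit ball. Stop on reaching the sphere $|s|_k=\sigma_t$. Each move lowers the quadratic part by at least $a_t$ times its length, so the process is finite and keeps $M_t(s)\le0$. The stopping test \eqref{eq:FO} is a convex problem.

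In the Euclidean norm, \eqref{eq:w} with $\gamma=1$ is a generalized eigenvalue problem. In other norms it can be NP-hard, which is why we allow $\gamma>1$. For $\ell_\infty$, the unit ball of $|\cdot|_k$ is an intersection of $d$ centered, possibly degenerate ellipsoids, and the semidefinite rounding of \citet{NRT99} gives $\gamma=\cO(\log(2d))$. If only \eqref{eq:FO} is wanted, one may set $w_t=0$, $\gamma=1$ and $\epsH=\infty$, because the second inequality in \eqref{eq:w} is used only in Lemma~\ref{lem:curv}.
\end{remark}

\section{Matching Lower Bounds}\label{sec:lower}

We now consider deterministic second-order methods started at $x^0=0$. The method knows the norm, the feasible set and the barrier. We count its output as a last query, which changes the number of evaluations by at most one.

It suffices to treat the Euclidean norm. By the theorem of \citet{Dvo61}, for each $n$ there is $d_0$ such that every norm on $\bR^d$, $d\ge d_0$, admits a linear map $Q:\bR^d\to\bR^n$ with $\frac12\|\xi\|_2\le\|Q^\top\xi\|_*\le\|\xi\|_2$ for all $\xi$. By duality, $\|Qh\|_2\le\|h\|$, and every $\xi$ has a preimage of norm at most $2\|\xi\|_2$. Given a Euclidean instance on $\bR^n$, compose its objective and barrier with $Q$ and take the preimage of its feasible set. This preserves the initial gap, the derivative bounds and $\nu$, and each new query is simulated by one old query. If $x$ satisfies \eqref{eq:FO}, then so does $Qx$ with $2\epsg$ in place of $\epsg$. Without constraints, \eqref{eq:SO} transfers with $4\epsH$. In the proofs below, all norms are therefore Euclidean.

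We fix three smooth functions on $\bR$.
\begin{itemize}
\item $\chi$ is nondecreasing, equal to $0$ on $(-\infty,\frac12]$ and to $1$ on $[1,\infty)$.
\item $V$ is nonincreasing, zero near $0$ and constant on $[2,\infty)$, with $V'=-1$ on $(-\infty,-\frac12]\cup[\frac12,1]$.
\item $\ell(a)=1/(1+e^{-a})$, so that $0<\ell<1$, $0<\ell'\le\frac14$, and $\ell'\ge\frac16$ on $[-1,1]$.
\end{itemize}

\subsection{Unconstrained problems}

The first two instances below are variants of those in \citet{CDHS20} and \citet{ACDFSS20}. The third accounts for the double logarithm; such terms are known to be necessary in convex optimization \citep{ASS19,Dorn26}.

\begin{theorem}\label{thm:lower-free}
Let $\Delta\ge CL_T^{-1/3}\epsg^{4/3}$ and $M\ge CL_T^{2/3}\epsg^{1/3}$, and let $d$ be sufficiently large. For every norm on $\cX=\bR^d$ and every deterministic second-order method, there is an $f$ satisfying Assumption~\ref{ass:third}, $f(0)-f_{\inf}\le\Delta$ and $\|\nabla^3f(0)\|_{\op}\le M$ on which the method needs at least
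\[
c\Big(\Delta\max\{L_T^{1/3}\epsg^{-4/3},L_T\epsH^{-2}\}+\log\log\big(4+ML_T^{-2/3}\epsg^{-1/3}\big)\Big)
\]
evaluations to satisfy \eqref{eq:FO} and \eqref{eq:SO}. The bound $c\Delta L_T^{1/3}\epsg^{-4/3}$ holds for \eqref{eq:FO} alone and for functions with $M$-Lipschitz Hessian.
\end{theorem}
\begin{proof}
Let $x=(x_1,\ldots,x_n)$ with blocks $x_i\in\bR^{n+1}$. For unit vectors $q_i$, put $z_i=\inner{q_i}{x_i}$ and $z_0=1$. Let $\Psi\ge0$ be smooth and even, zero near $0$, convex on $[-1,1]$, at least $1$ for $|a|\ge1$, and constant for $|a|\ge2$. With $\lambda_i=2^{5^i}$, define
\begin{gather*}
G_1=\sum_{i=1}^n\big(V(z_i)-\chi(z_{i-1})\ell(z_i)\big),\qquad G_2=\sum_{i=1}^n\Psi(z_{i-1})(\cos z_i-1),\\
G_3=\sum_{i=1}^n\|\lambda_ix_i-z_{i-1}^2q_i\|^2=\sum_{i=1}^n\big(\lambda_i^2\|x_i\|^2-2\lambda_iz_{i-1}^2z_i+z_{i-1}^4\big).
\end{gather*}
When query $i$ arrives, choose $q_i$ orthogonal to the $i$th blocks of queries $1,\ldots,i$. Then $z_i=\cdots=z_n=0$ at query $i$. Every term involving some $z_j$ with $j>i$ has zero value, gradient and Hessian there. The answer thus depends only on $q_1,\ldots,q_i$, and the construction is consistent. In particular, $z_n=0$ at the first $n$ queries. We check that such a point is not stationary.

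For $G_1$, let $i\ge1$ be the first index with $z_i\le1$. The derivative along $q_i$ is at most $V'(z_i)-\ell'(z_i)\le-\frac16$.

For $G_2$, let $i$ be the first index with $|z_i|<1$. Since $\Psi''(z_i)\ge0$, the second derivative along $q_i$ is at most $-\Psi(z_{i-1})\cos z_i<-\frac12$.

For $G_3$, suppose that $\|\nabla G_3\|\le1$. Put $\rho_i=\lambda_iz_i-z_{i-1}^2$ and $\rho_{n+1}=0$. Then $|2\lambda_i\rho_i-4z_i\rho_{i+1}|\le1$ for $1\le i\le n$. If $|z_i|\le\lambda_i^{-2}$ and $|\rho_{i+1}|\le1$, it follows that $|\rho_i|\le1/\lambda_i$ and $z_{i-1}^2\le2/\lambda_i\le\lambda_{i-1}^{-4}$. Backward induction from $i=n$ gives $|z_0|\le\frac14$, a contradiction.

All three functions have fourth derivatives bounded by an absolute constant $C_0$. The functions $G_1$ and $G_2$ also have bounded third derivatives and initial gap $\cO(n)$. The function $G_3$ has initial gap at most $1$, and $\|\nabla^3G_3(0)\|_{\op}=\cO(\lambda_n)$. Set $f=C_0^{-1}L_T\varrho^4G_j(\cdot/\varrho)$. For $j=1,3$, let $\varrho$ be a large constant times $(\epsg/L_T)^{1/3}$. For $j=2$, which is needed only when $(\epsH/L_T)^{1/2}\le(\epsg/L_T)^{1/3}$, let $\varrho$ be a large constant times $(\epsH/L_T)^{1/2}$. The bounds $\Delta$ and $M$ allow $n$ of order $\Delta/(L_T\varrho^4)$ for $j=1,2$, and of order $\log\log(ML_T^{-2/3}\epsg^{-1/3})$ for $j=3$. The longest of the three chains proves the theorem.
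\end{proof}

Since $\Lambda\le\|\nabla^3f(x^0)\|_{\op}L_T^{-2/3}\epsg^{-1/3}$, this matches Theorem~\ref{thm:main} with $\nu=0$ and $\gamma=1$ in all terms.

\subsection{Constrained problems}

On an orthant, a cubic polynomial can be bounded below, so it can carry a chain without contributing to $L_T$. Hiding the chain takes many coordinates, however, and the barrier parameter of an orthant grows with its dimension. We use instead a set that is nearly one-sided in every coordinate and has barrier parameter $\nu$ in all dimensions.

Let $\nu$ be at least a large constant, and put $\eta=10^{-3}$ and $D=\eta\nu/4\ge1$. Define
\[
\beta(a)\coloneqq a-\eta\ln(1+a/\eta),\qquad\cY\coloneqq\Big\{x\in(-\eta,\infty)^N:\ \sum_{j=1}^N\beta(x_j)\le D\Big\}.
\]
Write $\mathbf e_j$ for the $j$th coordinate vector. The next lemma, proved in Appendix~\ref{app:barrier}, uses the known logarithmic barrier for a level set of a self-concordant function \citep[Chapter~5]{Nes18}.

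\begin{lemma}\label{lem:set}
For every $N$, the set $\cY$ has a $\nu$-self-concordant barrier minimized at $0$. It contains every $D\mathbf e_j$ and lies in the ball $\|x\|\le2D$. Moreover, $\beta(a)\ge0.97\min\{|a|,5a^2\}$ for $a>-\eta$.
\end{lemma}

The set $\cY$ has room for a chain of only about $\nu$ links. We therefore use $E$ stages, each with its own chain. A free variable $y_e$, called the gate of stage $e$, switches that stage off and the next one on.

Let $m$ be even. Let $z_{e,i}$, for $1\le e\le E$ and $1\le i\le2m$, be distinct coordinates of $x$, and set $z_{e,0}=1$. For $y\in\bR^E$ put $\theta_e=\chi(y_e/D)$, with $\theta_0=1$ and $\theta_{E+1}=0$. Define
\begin{gather*}
\psi(a)=\tfrac{16}{15}a^3-\tfrac85a^2,\qquad W_e=\theta_{e-1}(1-\theta_e),\\
O_e=\sum_{i=m+1}^{2m}z_{e,i}^3,\qquad P_e=\sum_{i=1}^{2m}z_{e,i-1}^2z_{e,i}+\frac{\ell(y_e/D)}{100}O_e .
\end{gather*}
With $A=2+32\max\chi'$, the model objective is
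\begin{equation}\label{eq:G}
G(x,y)=\sum_{j=1}^N\psi(x_j)-\sum_{e=1}^EW_eP_e+D\sum_{e=1}^E\big(AV(y_e/D)-\theta_{e+1}\ell(y_e/D)\big).
\end{equation}

We record some elementary estimates. We have $\psi'(a)=3.2a(a-1)\ge-0.8$. For $a>-\eta$, treating $a\le0.2$ and $a\ge0.2$ separately gives
\begin{equation}\label{eq:idle}
\min\{\psi(a),a\psi'(a)\}\ge-0.8\min\{|a|,5a^2\}\ge-0.85\beta(a).
\end{equation}
Comparing leading coefficients gives $\psi(a)\ge1.01|a|^3-C$ and $a\psi'(a)\ge3.1|a|^3-C$ on the same range. Put $Z_e=\sum_{i=0}^{2m}|z_{e,i}|^3$. By Young's inequality,
\[
|P_e|\le1.01Z_e,\qquad\Big|\sum_{i=1}^{2m}z_{e,i}\,\partial_{z_{e,i}}P_e\Big|\le3.03Z_e .
\]
Hence there is an absolute constant $C_1\ge1$ such that, on $\cY\times\bR^E$,
\begin{equation}\label{eq:stage}
\sum_{i=1}^{2m}\psi(z_{e,i})-W_eP_e\ge-C_1m,\qquad\sum_{i=1}^{2m}z_{e,i}\,\partial_{z_{e,i}}G\ge0.07Z_e-C_1m .
\end{equation}
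We now let $m$ be the largest even integer with $C_1m\le D/100$. For large $\nu$ we have $m\ge D/(200C_1)$. Set $c_0=10^{-6}/C_1$.

\begin{lemma}[Regularity]\label{lem:regular}
We have $G(0,0)=0$. On $\cY\times\bR^E$, we have $G\ge-CDE$, $\|\nabla^3G\|_{\op}\le C$ and $\|\nabla^4G\|_{\op}\le C/D$.
\end{lemma}
\begin{proof}
The value at the origin is immediate. The lower bound follows from \eqref{eq:stage} for the chain coordinates, from \eqref{eq:idle} for the other coordinates, and from the fact that $V$ is bounded below.

For the derivatives, it suffices to show that $D^{-3}G(D\hat x,D\hat y)$ has bounded third and fourth derivatives for $\|\hat x\|\le2$. The cubic forms $\sum_ih_i^3$ and $\sum_ih_{i-1}^2h_i$ are at most $\|h\|^3$ in absolute value, so their derivatives are bounded on this ball. This handles the first sum in \eqref{eq:G}. By the product rule, it also handles the $e$th term of each of the other two sums. That term depends only on the coordinates of stage $e$ and on $\hat y_{e-1},\hat y_e,\hat y_{e+1}$. If $h_{(e)}$ denotes the restriction of $h$ to these variables, then $\sum_e\|h_{(e)}\|^j\le3\|h\|^j$ for $j=3,4$. Summing over $e$ proves the bounds.
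\end{proof}

\begin{lemma}[No stationary point before the last gate]\label{lem:nostat}
No point $(x,y)\in\cY\times\bR^E$ with $y_E=0$ satisfies \eqref{eq:FO} for $G$ with tolerances $(\epsg,\epsc)=(c_0,c_0D)$.
\end{lemma}
\begin{proof}
Suppose that $(x,y)$ does. Since $y$ is unconstrained, $|\partial_{y_e}G|\le c_0$ for every $e$.

\emph{Step 1: each $P_e$ is $\cO(D)$.} Setting the coordinates of stage $e$ to zero gives a feasible point at distance at most $2D$. By \eqref{eq:FO} and \eqref{eq:stage}, $0.07Z_e-C_1m\le3c_0D$. Hence $Z_e\le15D$ and $|P_e|\le16D$.

\emph{Step 2: exactly one stage is active.} Put $\xi=y_e/D$. Differentiating \eqref{eq:G}, applying Step~1 to $P_e$ and $P_{e+1}$, and discarding the nonpositive term $-\chi'(\xi)\ell(y_{e-1}/D)$, we obtain
\begin{equation}\label{eq:gate}
\partial_{y_e}G\le AV'(\xi)+32\chi'(\xi)-\ell'(\xi)\Big(\theta_{e+1}+\frac{W_eO_e}{100D}\Big).
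\end{equation}
(For $e=1$ and $e=E$, terms with an index outside $1,\ldots,E$ do not arise.) Since $O_e\ge-m\eta^3$, the last fraction is at least $-\frac12$. If $\xi\in(-\infty,-\frac12]\cup[\frac12,1]$, the right-hand side is below $-1$, which is impossible. So every gate is either \emph{open}, with $\xi>1$ and $\theta_e=1$, or \emph{closed}, with $|\xi|<\frac12$ and $\theta_e=0$. If gate $e$ is closed and gate $e+1$ is open, then \eqref{eq:gate} gives $\partial_{y_e}G\le-\frac1{12}$, which is again impossible. The open gates thus form an initial segment, and gate $E$ is closed. From now on, let $e$ be the first closed gate. Then $W_e=1$, and all other weights vanish.

\emph{Step 3: no partial derivative in $x$ is below $-0.9$.} Apply \eqref{eq:stage} to stage $e$ and \eqref{eq:idle} to all other coordinates. This gives $\inner{\nabla_xG}x\ge-C_1m-0.85D\ge-0.86D$. The point $(D\mathbf e_j,y)$ is feasible and at distance at most $3D$. Hence \eqref{eq:FO} yields
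\[
D\,\partial_{x_j}G\ge\inner{\nabla_xG}x-4c_0D\ge-0.9D\qquad\text{for every }j .
\]

\emph{Step 4: the chain forces the gate to move.} Write $z_i=z_{e,i}$. Suppose that two consecutive entries $z_i,z_{i+1}$ are below $1$, and take the first such pair. Since $z_0=1$, we have $i\ge1$ and $z_{i-1}\ge1$. Both entries lie in $(-\eta,1)$, so
\[
\partial_{z_i}G\le\psi'(z_i)-z_{i-1}^2-2z_iz_{i+1}\le4\eta-1+2\eta<-0.9,
\]
contrary to Step~3. Therefore at least half of $z_{m+1},\ldots,z_{2m}$ are at least $1$, and $O_e\ge m/2-m\eta^3\ge m/3$. Now \eqref{eq:gate} gives $\partial_{y_e}G\le-m/(1800D)<-c_0$, a contradiction.
\end{proof}

\begin{theorem}\label{thm:lower-nu}
Suppose that
\[
\nu\ge C,\qquad\Delta\ge C\epsc,\qquad L_H\ge C\nu^2\epsg^3\epsc^{-2},\qquad L_T\ge C\nu^2\epsg^4\epsc^{-3}.
\]
For all sufficiently large $d$ and every norm on $\bR^d$, there is a set $\cX$, with a $\nu$-self-concordant barrier minimized at $0$, that has the following property. Every deterministic second-order method needs at least $c\Delta\nu/\epsc$ evaluations to satisfy \eqref{eq:FO} for some $f$ with $f(0)-f_{\inf}\le\Delta$ whose second and third derivatives are $L_H$- and $L_T$-Lipschitz on $\cX$.
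\end{theorem}
\begin{proof}
Fix $E$, put $n=mE$, and take $N>2n$. We first work on $\cY\times\bR^{n+E}$, with variables $(x,\bar y)$. Let $\widetilde G$ be obtained from \eqref{eq:G} by substituting $y_e=\inner{p_e}{\bar y}$ and, inside the $P_e$ only, $z_{e,i}=\inner{q_{e,i}}x$ for $i\ge1$. The vectors $p_e$ and $q_{e,i}$ are selected while the method runs:
\begin{itemize}
\item When query $(e-1)m+i$ arrives, with $1\le i\le m$, select $q_{e,i}$ and then answer.
\item After answering query $em$, select $q_{e,m+1},\ldots,q_{e,2m}$ and $p_e$.
\end{itemize}
Each $p_e$ is a unit vector orthogonal to $p_1,\ldots,p_{e-1}$ and to the $\bar y$-parts of all queries so far. To select $q_{e,i}$, let $\Pi$ be the orthogonal projector onto the span of the $x$-parts of all queries so far. Since $\sum_j\|\Pi\mathbf e_j\|^2\le n$, some index $j$ not used before has $\|\Pi\mathbf e_j\|^2\le n/(N-2n)$. Put $q_{e,i}=\mathbf e_j-\Pi\mathbf e_j$, and assign coordinate $j$ to $z_{e,i}$ in the model $G$.

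We check that the answers are consistent. At query $(e-1)m+i$ we have $y_l=0$ for $l\ge e$, and $z_{e,i'}=0$ for $i'\ge i$. Near this query, $\theta_l$ and $V(y_l/D)$ vanish identically for $l\ge e$. So the later stages disappear, and $W_e=\theta_{e-1}$. In $P_e$, the terms $z_{e,i'-1}^2z_{e,i'}$ with $i'>i$ and the term containing $O_e$ have zero value, gradient and Hessian. The answer therefore depends only on vectors already selected. Moreover, $y_E=0$ at all $n$ queries.

The function $\sum_eW_eP_e$ of $(z,y)$ does not depend on $N$. It is a polynomial in $z$ whose coefficients, with all their derivatives, are bounded functions of $y$. Also, $\|x\|\le2D$ on $\cY$, and each $q_{e,i}$ is within $\sqrt{n/(N-2n)}$ of its coordinate vector. Hence, for $N$ large in terms of $D$ and $E$ only, $\widetilde G-G$ and its first four derivatives have norm at most $\min\{c_0/2,1/D\}$ on the feasible set. So $\widetilde G$ has initial gap at most $CDE$ and obeys the derivative bounds of Lemma~\ref{lem:regular}. By Lemma~\ref{lem:nostat}, none of the first $n$ queries is a feasible point satisfying \eqref{eq:FO} for $\widetilde G$ with tolerances $(c_0/2,c_0D)$.

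Finally, let $\cX=\varrho\,(\cY\times\bR^{n+E})$ and $f=\lambda\widetilde G(\cdot/\varrho)$, where
\[
\lambda=\frac{\epsc}{c_0D},\qquad\varrho=\frac{\epsc}{2D\epsg}.
\]
The tolerances become $(\epsg,\epsc)$. The initial gap is $\cO(\epsc E)$, and on $\cX$ we have
\[
\|\nabla^3f\|_{\op}=\cO(\lambda/\varrho^3)=\cO(\nu^2\epsg^3\epsc^{-2}),\qquad\|\nabla^4f\|_{\op}=\cO\big(\lambda/(\varrho^4D)\big)=\cO(\nu^2\epsg^4\epsc^{-3}).
\]
Under the hypotheses we may take $E$ of order $\Delta/\epsc$. Then $n=mE\ge c\Delta\nu/\epsc$.
\end{proof}

\begin{corollary}\label{cor:tight}
Fix $\Delta,L_H,L_T>0$. Consider all problems, in all dimensions and norms, that have initial gap at most $\Delta$, $L_H$- and $L_T$-Lipschitz second and third derivatives on $\cX$, and a $\nu$-self-concordant barrier minimized at $x^0$. For small $\varepsilon$, the worst-case number of second-order evaluations that the best deterministic method needs to satisfy \eqref{eq:FO} with $\epsg=\epsc=\varepsilon$ is
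\[
\Theta\big(\min\{\varepsilon^{-3/2},\ \varepsilon^{-4/3}+\nu\varepsilon^{-1}\}\big),
\]
with constants depending only on $\Delta,L_H,L_T$. The same holds if one norm is prescribed in each dimension.
\end{corollary}
\begin{proof}
Theorem~\ref{thm:main} gives $\cO(\varepsilon^{-4/3}+\nu\varepsilon^{-1})$. The bound $\cO(\varepsilon^{-3/2})$ is the usual one for cubic regularization \citep{CGT12}, and its proof is valid in any norm. Namely, let the step $s$ minimize the quadratic Taylor model plus $\frac{L_H}3\|s\|^3$ over feasible steps. Then $f$ decreases by at least $\frac{L_H}6\|s\|^3$, and the new point satisfies \eqref{eq:FO} with tolerances $(\frac32L_H\|s\|^2,0)$.

Conversely, Theorem~\ref{thm:lower-free} gives $\Omega(\varepsilon^{-4/3})$, which suffices when $\nu$ is bounded. For larger $\nu$, apply Theorem~\ref{thm:lower-nu} with parameter $\nu'=\min\{\nu,c'\varepsilon^{-1/2}\}$, where $c'$ is small in terms of $L_H$ and $L_T$. A barrier with parameter $\nu'$ also has parameter $\nu$, so $\Omega(\nu'/\varepsilon)$ evaluations are needed.
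\end{proof}

\section{Concluding Remarks}\label{sec:end}

The choice of norm does not affect whether Hessians can replace third derivatives, but the feasible set does. Third-order methods keep the rate $\varepsilon^{-4/3}$ under arbitrary convex constraints \citep{CGT20b}. Deterministic second-order methods keep it, in the worst case, precisely when the barrier parameter is $\cO(\varepsilon^{-1/3})$.

Our results concern evaluation counts. The method uses $L_T$, its constants have not been tuned, and we have not tested it numerically or bounded its number of Hessian--vector products. The lower bounds are proved only for deterministic methods and in high dimension. The set in Theorem~\ref{thm:lower-nu} is not polyhedral, so a better dependence on the number of linear constraints is not excluded. We also do not know the right bound when $\epsc$ is smaller than that theorem permits.

\begin{thebibliography}{99}\small

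\bibitem[Arjevani et~al.(2019)]{ASS19} Y.~Arjevani, O.~Shamir, and R.~Shiff. Oracle complexity of second-order methods for smooth convex optimization. \emph{Math. Program.}, 178, 2019.

\bibitem[Arjevani et~al.(2020)]{ACDFSS20} Y.~Arjevani, Y.~Carmon, J.~C. Duchi, D.~J. Foster, A.~Sekhari, and K.~Sridharan. Second-order information in non-convex stochastic optimization: Power and limitations. In \emph{COLT}, 2020.

\bibitem[Birgin et~al.(2017)]{BGMST17} E.~G. Birgin, J.~L. Gardenghi, J.~M. Mart\'inez, S.~A. Santos, and Ph.~L. Toint. Worst-case evaluation complexity for unconstrained nonlinear optimization using high-order regularized models. \emph{Math. Program.}, 163, 2017.

\bibitem[Carmon et~al.(2017)]{CDHS17} Y.~Carmon, J.~C. Duchi, O.~Hinder, and A.~Sidford. ``Convex until proven guilty'': Dimension-free acceleration of gradient descent on non-convex functions. In \emph{ICML}, 2017.

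\bibitem[Carmon et~al.(2020)]{CDHS20} Y.~Carmon, J.~C. Duchi, O.~Hinder, and A.~Sidford. Lower bounds for finding stationary points I. \emph{Math. Program.}, 184, 2020.

\bibitem[Cartis et~al.(2012)]{CGT12} C.~Cartis, N.~I.~M. Gould, and Ph.~L. Toint. An adaptive cubic regularization algorithm for nonconvex optimization with convex constraints and its function-evaluation complexity. \emph{IMA J. Numer. Anal.}, 32, 2012.

\bibitem[Cartis et~al.(2020a)]{CGT20a} C.~Cartis, N.~I.~M. Gould, and Ph.~L. Toint. A concise second-order complexity analysis for unconstrained optimization using high-order regularized models. \emph{Optim. Methods Softw.}, 35, 2020.

\bibitem[Cartis et~al.(2020b)]{CGT20b} C.~Cartis, N.~I.~M. Gould, and Ph.~L. Toint. Sharp worst-case evaluation complexity bounds for arbitrary-order nonconvex optimization with inexpensive constraints. \emph{SIAM J. Optim.}, 30, 2020.

\bibitem[Chamberlain et~al.(1982)]{CPLP82} R.~M. Chamberlain, M.~J.~D. Powell, C.~Lemar\'echal, and H.~C. Pedersen. The watchdog technique for forcing convergence in algorithms for constrained optimization. \emph{Math. Program. Study}, 16, 1982.

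\bibitem[Doikov and Grapiglia(2025)]{DG25} N.~Doikov and G.~N. Grapiglia. On the complexity of lower-order implementations of higher-order methods. arXiv:2510.07992, 2025.

\bibitem[Dorn(2026)]{Dorn26} Y.~Dorn. Optimal oracle complexity of superfast convex methods. arXiv:2612.25554, 2026.

\bibitem[Dvoretzky(1961)]{Dvo61} A.~Dvoretzky. Some results on convex bodies and Banach spaces. In \emph{Proc. Internat. Sympos. Linear Spaces}, Jerusalem, 1961.

\bibitem[Dvurechensky and Staudigl(2024)]{DS24} P.~Dvurechensky and M.~Staudigl. Barrier algorithms for constrained non-convex optimization. arXiv:2404.18724, 2024.

\bibitem[Ekeland(1974)]{Eke74} I.~Ekeland. On the variational principle. \emph{J. Math. Anal. Appl.}, 47, 1974.

\bibitem[Gratton and Toint(2021)]{GT21} S.~Gratton and Ph.~L. Toint. Adaptive regularization minimization algorithms with non-smooth norms and Euclidean curvature. arXiv:2105.07765, 2021.

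\bibitem[Haeser et~al.(2019)]{HLY19} G.~Haeser, H.~Liu, and Y.~Ye. Optimality condition and complexity analysis for linearly-constrained optimization without differentiability on the boundary. \emph{Math. Program.}, 178, 2019.

\bibitem[Hamaguchi et~al.(2026)]{HMT26} H.~Hamaguchi, N.~Marumo, and A.~Takeda. The $\Omega(\varepsilon^{-2})$ complexity barrier for nonconvex constrained optimization despite higher-order smoothness. arXiv:2612.32206, 2026.

\bibitem[He and Lu(2023)]{HL23} Chuan He and Z.~Lu. A Newton-CG based barrier method for finding a second-order stationary point of nonconvex conic optimization with complexity guarantees. \emph{SIAM J. Optim.}, 33, 2023.

\bibitem[He and Zhang(2026)]{HZ26} Chang He and S.~Zhang. Proximal point Newton methods for nonconvex optimization. arXiv:2610.36256, 2026.

\bibitem[Kabgani(2026)]{Kab26} A.~Kabgani. Multi-rate high-order regularization with an order-$(p-2)$ oracle. arXiv:2611.01819, 2026.

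\bibitem[Nemirovski et~al.(1999)]{NRT99} A.~Nemirovski, C.~Roos, and T.~Terlaky. On maximization of quadratic form over intersection of ellipsoids with common center. \emph{Math. Program.}, 86, 1999.

\bibitem[Nesterov(2018)]{Nes18} Yu.~Nesterov. \emph{Lectures on Convex Optimization}. Springer, second edition, 2018.

\bibitem[Nesterov(2021)]{Nes21} Yu.~Nesterov. Superfast second-order methods for unconstrained convex optimization. \emph{J. Optim. Theory Appl.}, 191, 2021.

\bibitem[Nesterov and Nemirovskii(1994)]{NN94} Yu.~Nesterov and A.~Nemirovskii. \emph{Interior-Point Polynomial Algorithms in Convex Programming}. SIAM, 1994.

\bibitem[Nesterov and Polyak(2006)]{NP06} Yu.~Nesterov and B.~T. Polyak. Cubic regularization of Newton method and its global performance. \emph{Math. Program.}, 108, 2006.

\bibitem[O'Neill and Wright(2021)]{OW21} M.~O'Neill and S.~J. Wright. A log-barrier Newton-CG method for bound constrained optimization with complexity guarantees. \emph{IMA J. Numer. Anal.}, 41, 2021.

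\bibitem[Ye(1998)]{Ye98} Y.~Ye. On the complexity of approximating a KKT point of quadratic programming. \emph{Math. Program.}, 80, 1998.

\end{thebibliography}

\appendix
\section{Barrier inequalities}\label{app:barrier}

\begin{proof}[Proof of Lemma~\ref{lem:barrier}]
Both claims are trivial for $B=0$, so assume $\nu\ge1$. Let $\rho=\|z-y\|_y$ and $x=(y+z)/2$. Parts (c) and (d) of Lemma~\ref{lem:sc} give
\[
\inner{\nabla B(x)-\nabla B(y)}{z-y}\ge\frac{\rho^2}{2+\rho}\ge\rho-2,\qquad\inner{\nabla B(x)}{z-y}\le2\nu .
\]
Thus $\inner{\nabla B(y)}{z-y}+\rho\le2\nu+2\le4\nu$, which is \eqref{eq:gap}.

For \eqref{eq:growth}, let $R=\|y-x^0\|>0$ and $z=x^0-R_0(y-x^0)/R\in\cX$. By Lemma~\ref{lem:sc}(d), the derivative of $\tau\mapsto B(y+\tau(z-y))$ is at most $\nu/(1-\tau)$. This segment reaches $x^0$ at $\tau=R/(R+R_0)$. Integrating up to that value proves the claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:set}]
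The function $\beta$ is convex with $\beta(0)=\beta'(0)=0$, and $\beta''$ is decreasing. Hence $\beta(a)/a$ is increasing for $a>0$, and $\beta(a)/a^2=\int_0^1(1-\tau)\beta''(\tau a)\,\mathrm d\tau$ is decreasing for $a>-\eta$. Since $\beta(0.2)>0.194$, we obtain $\beta(a)\ge0.97\min\{|a|,5a^2\}$. Splitting the coordinates at $0.2$ gives $\|x\|^2\le(D/0.97)^2+D/4.85\le4D^2$ on $\cY$. Also $\beta(D)\le D$, so $D\mathbf e_j\in\cY$.

Let $\phi(x)=\eta^{-1}\sum_j\beta(x_j)\ge0$. This is an affine function plus a logarithmic barrier, so $|\phi'''|\le2(\phi'')^{3/2}$ along every line. Put $\omega=\nu/4-\phi$ and $b=-\ln\omega$ on $\intr\cY$. Along a line, write $p=\phi'/\omega$ and $q=(\phi''/\omega)^{1/2}$. Then
\[
b'=p,\qquad b''=p^2+q^2,\qquad b'''=2p^3+3pq^2+\phi'''/\omega .
\]
Squaring shows that $|2p^3+3pq^2|\le2(p^2+q^2)^{3/2}$. Moreover, $|\phi'''|/\omega\le2\sqrt\omega\,q^3\le\sqrt\nu\,q^3$. For $\nu\ge4$ it follows that $|b'''|\le2\sqrt\nu\,(b'')^{3/2}$. Since also $(b')^2\le b''$, the function $\nu b$ is a $\nu$-self-concordant barrier for $\cY$. It is minimized at $0$ because $\phi$ is.
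\end{proof}

\end{document}
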